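# Convex Lasso Models with Integer Dictionaries Embed in Sign Networks Trained on Three Parallel Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a sign-activated network with weight decay and enough parallel units is a Lasso problem, with a simple dictionary on 1-D data. We prove a converse showing that this simplicity is lost for planar data on three parallel lines. For any two-layer, rectangular or tree architecture with biases, every Lasso problem with an integer matrix occurs exactly inside such a training problem with polynomially many samples. On any prescribed compact range of positive penalties, and after an increasing change of parameter, its solutions can be read from the optimal output weights. The inputs depend only on the architecture and the size of the Lasso problem; real labels encode the rest. For each fixed architecture, the solution path on $N$ points can therefore have $2^{\Omega(N)}$ linear pieces, and tuning the weight decay over a given interval is NP-hard. For two-layer networks the number of lines is optimal: on two parallel lines, the path always has polynomially many pieces.

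## 1 Introduction

A sign neuron reports the side of a hyperplane on which its input lies. A subnetwork of sign neurons produces only finitely many vectors on a training set. Fitting a weighted sum of such subnetworks with weight decay is a Lasso problem whose dictionary consists of these vectors [1, 3].

Zeger and Pilanci [1] determine this dictionary for 1-D data. It consists of the sign vectors with a limited number of switches. They use this description to solve the whole regularization path for square-wave labels, and they extend the dictionary to bias-free networks on the upper half plane. They suggest that their analysis may also apply to structured or low-rank data in higher dimensions.

The plane is a plausible next case. A two-layer network there has only $O(N^2)$ features, which form a rigid family: all half-planes, with entries $\pm1$ and equal penalties. Do the resulting problems stay simpler than a general Lasso problem

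$$\min_{w\in\mathbb R^p}\ \tfrac12\|Aw-b\|_2^2+\mu\|w\|_1\ ? \tag{1}$$

We show that they do not. Data on three parallel lines reproduce (1) for every integer matrix $A$.

### 1.1 Contributions

All results concern networks with biases, squared loss, real labels and sufficiently many parallel units.

1. For each architecture and size bound, one polynomial-size set of inputs on three parallel lines reproduces every Lasso problem with an integer matrix of that size. This holds exactly on any prescribed compact range of positive penalties, up to an increasing change of parameter (Theorem 3.1).
2. For each fixed architecture, the solution path on three lines can have $2^{\Omega(N)}$ pieces. For two layers, no planar data give more than $2^{O(N\log N)}$ (Theorem 4.1).
3. On three lines, tuning the weight decay over a given interval is NP-hard, even for one validation point (Corollary 4.2).
4. On two parallel lines, the two-layer path has polynomially many pieces (Theorem 4.3).

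### 1.2 Related Work

Reductions from network training to the Lasso are given in [3] for threshold activations and in [1, 2] for low-dimensional data. Solution paths of ReLU networks are studied in [4]. Our reduction goes in the opposite direction.

Mairal and Yu [6] construct Lasso paths with $(3^p+1)/2$ pieces, following an exponential bound for support vector machines [7]. Sharma [8] builds on their example to obtain hardness of validation tuning for the Lasso. These Lasso constructions choose the entries of the design matrix. In a planar sign network, geometry dictates the dictionary, and no feature can be deleted or rescaled. Our contribution is that these restrictions still allow every integer Lasso problem. We know of no earlier embedding of this kind, and no earlier superpolynomial path bound for sign networks in fixed dimension.

Training with two inputs is known to be hard when the number of neurons is prescribed [10, 11]. Those results rely on non-convexity, whereas our training problems are convex.

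Several ingredients have precedents. The jump from two to three directions is familiar from discrete tomography [12]. Universality theorems that encode linear systems by copying and doubling appear in [13, 14]. Those theorems preserve feasible sets. A Lasso path also depends on the Euclidean metric, which our construction must preserve as well. Section 4 uses iterated tent maps, as in [15], and the taut string description of total variation problems [16].

## 2 Preliminaries

### 2.1 Notation and assumptions

The inputs form a set $X\subset\mathbb R^2$ of $N$ points, with labels $y\in\mathbb R^N$. The activation is $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ otherwise. The columns of $A\in\mathbb Z^{k\times p}$ are $A_j$. The *size* of $A$ is $\sum_{i,j}(1+\lceil\log_2(1+|A_{ij}|)\rceil)$.

### 2.2 Neural net architectures

A neuron applies $\sigma$ to an affine function. A network is a linear combination of *units* with a common architecture and separate parameters. We consider the three kinds of unit in [1].

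- In a **two-layer network**, a unit is one neuron.
- In a **rectangular network** of depth $L\ge3$, a unit has $L-2$ fully connected layers of equal width, followed by one neuron.
- In a **tree network**, the neurons of a unit form a rooted tree. Leaves read the input and other neurons read their children.

Throughout, $K$ is the number of neurons in one unit that read the input. Thus $K=1$ for two layers.

### 2.3 Training problem

Let $\mathcal D\subset\{-1,1\}^N$ contain all outputs of a unit on $X$, together with their negatives. Its elements are *features*. As in [1, Remark C.2], inner weights have no cost, since they can be scaled toward zero. A unit with amplitude $a$ and outer weight $a'$ costs $\frac\beta2(a^2+a'^2)$, which at best equals $\beta|aa'|$. With enough units, training is therefore the problem

$$\min_{z\in\mathbb R^{\mathcal D},\ z\ge0}\ \tfrac12\Big\|\sum_h z_hh-y\Big\|_2^2+\beta\sum_hz_h . \tag{2}$$

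Here $z_h$ is the total output weight on feature $h$. Write $f=\sum_hz_hh$ for the fit and $r=y-f$ for the residual. A vector $z\ge0$ is optimal exactly when

$$r^Th\le\beta\ \text{ for all }h\in\mathcal D,\qquad\text{with equality if }z_h>0. \tag{3}$$

The optimal residual is the projection of $y$ onto the polyhedron defined by these inequalities. So the optimal fit $f(\beta)$ is unique and continuous.

Call $\{h:r^Th=\beta\}$ the *tight set*. If two values of $\beta$ have the same tight set, then convex combinations of their solutions satisfy (3), and $f$ is affine between them. The *pieces* of the solution path are the maximal intervals on which $f$ is affine. Their number is at most the number of tight sets that occur.

## 3 Main Results

This section states the embedding. Proofs are in Appendix A.

**Theorem 3.1.** *For all $\ell,K\ge1$ there is a set $X\subset\{-1,0,1\}\times\mathbb Z$ of $O(\ell^9+K)$ points with the following property. Fix an architecture with parameter $K$. Let $A\in\mathbb Z^{k\times p}$ have size at most $\ell$, let $b\in\mathbb R^k$, and let $0<\mu_0<\mu_1$.*

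*There are labels $y$, features $h_1^\pm,\dots,h_p^\pm$, a constant $C>0$, and a continuous, strictly increasing function $\beta:[\mu_0,\mu_1]\to(0,\infty)$ such that, for every $\mu\in[\mu_0,\mu_1]$, the solution set of (1) equals*

$$\Big\{C^{-1}\big(z_{h_j^+}-z_{h_j^-}\big)_{j=1}^p\ :\ z\text{ solves (2) at }\beta(\mu)\Big\}.$$

The interval can be chosen to contain every breakpoint of the given Lasso path. No rank or uniqueness assumption is needed. In 1-D, one dictionary serves all data sets of a given size [1, Remark 3.7]. On three lines, one dictionary serves all integer Lasso problems of a given size.

We deduce Theorem 3.1 from a statement about the more general program

$$\min_{w\ge0}\ \tfrac12\|Aw-b\|_2^2+\mu\,c^Tw,\qquad c\in\{-1,0,1\}^p. \tag{4}$$

**Theorem 3.2.** *For all $\ell,K\ge1$ there is a set $X\subset\{-1,0,1\}\times\mathbb Z$ of $O(\ell^9+K)$ points with the following property. Take an architecture and $A,b,\mu_0,\mu_1$ as above. Suppose $A^Tv\le c$ has a solution $v$, and let $B>0$.*

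*There are labels $y$, features $h_1,\dots,h_p$, a constant $C>0$, a vector $f_0\in\mathbb R^k$, and a positive, continuous, strictly increasing function $\beta(\mu)$ such that, for every $\mu\in[\mu_0,\mu_1]$:*

1. *If $z$ solves (2) at $\beta(\mu)$, then $w=(z_{h_j}/C)_j$ solves (4). Every solution of (4) with $\|w\|_1\le B$ arises this way.*
2. *The optimal fit at $k$ fixed training points equals $f_0+\frac12Aw$.*

*If $X$ may depend on $A$ and $c$, then $O(\ell^3+K)$ points suffice. This improves to $O(k+p+K)$ when the entries of $A$ and the numbers of nonzeros per row and column are bounded. For rational input, $X$, $y$ and $f_0$ are computable in time polynomial in the input length and $K$.*

The proof works with the residual. The correlation of the residual with a half-plane is a sum of three numbers, one for each vertical line. An active neuron therefore imposes a three-term linear equation through (3). We arrange the data so that these equations compute $A^Tu$ from $k$ free coordinates $u$, while large labels exclude all unwanted features. Extra copies of intermediate values make the squared loss a multiple of $\|u\|_2^2$ in these coordinates. The optimality conditions of the network then become those of (4).

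**Remark 3.3.** Invertible affine maps preserve the dictionary, so the three lines can be arbitrarily close together. Being close to 1-D thus gives no simplification. Appending a constant coordinate also transfers the results to bias-free two-layer networks in $\mathbb R^3$, one dimension above the bias-free setting of [1, Theorem 3.16].

## 4 Solution paths for data on two and three lines

We now apply the embedding to solution paths. Proofs are in Appendix B.

**Theorem 4.1.** *For every architecture and every $n\ge1$, there are $N=O(n+K)$ labeled points on three parallel lines whose solution path has at least $2^n$ pieces. The prediction at a single training point makes at least $2^n$ alternating rises and falls. For two-layer networks, every planar data set gives at most $2^{O(N\log N)}$ pieces.*

Appendix C of [1] quotes the cost $O(N^2|\mathcal D|)$ from the analysis of least angle regression [5]. By Theorem 4.1, exact path following has no polynomial worst-case bound on planar data, even when $|\mathcal D|=O(N^2)$.

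For two layers, any single value of $\beta$ still gives a convex quadratic program of polynomial size. Choosing $\beta$, however, is hard.

**Corollary 4.2.** *Fix an architecture. Given rational training data on three vertical lines, a rational interval $I$, an index $i$ and a rational target $y'$, it is NP-hard to decide whether $f_i(\beta)=y'$ for some $\beta\in I$.*

Here the validation input is a training input with a new label, so the prediction does not depend on how the network is reconstructed. The final result shows that the third line is necessary for long two-layer paths.

**Theorem 4.3.** *For a two-layer network and $N$ inputs on at most two parallel lines, the solution path has $O(N^{18})$ pieces, whatever the labels.*

We have not tried to optimize this exponent.

## 5 Conclusion

A solution formula for sign networks on three parallel lines, valid for all real labels, would also solve every integer Lasso problem. For two-layer networks, the worst-case path length changes from polynomial to exponential between two and three lines.

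These are worst-case results. The construction uses exact collinearity and labels of widely different magnitudes, and it places the embedded path in a relatively narrow range of $\beta$. It does not address binary labels or randomly perturbed data, and perturbing a general Lasso design is known to shorten its path [9]. We have proved the two-line upper bound only for two layers.

# Appendix

## A Proofs of results in Section 3

### A.1 Linear circuits

A *circuit* consists of variables, relations and taps. Its initial variables are $u_1,\dots,u_k,\tau$ and a variable $o$ with value zero. Each further variable is introduced by one equation, which is either

- a sum $v=v'+v''$, with $v$ new; or
- a negation $o=v'+v''$, with $v''$ new and $v'\ne o$.

The *relations* are these equations and some inequalities $v\le v'+v''$. In every relation, the variable on the left is distinct from those on the right. A *tap* is an extra mention of a variable and imposes no condition. Let $q$ be the total number of variables, relations and taps.

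Only two variables will depend on $\tau$, namely $\tau$ and its negation $\bar\tau$. All others are integer linear forms $v(u)$. Let $n_v$ be one plus the number of occurrences of $v$ in right-hand sides and taps, and put

$$Q(u)=\sum_{v\ne\tau,\bar\tau}n_v\,v(u)^2 .$$

**Lemma A.1.** *There is a circuit whose inequalities are $A_j^Tu\le c_j\tau$ for $j=1,\dots,p$, and for which $Q(u)=2C\|u\|_2^2$ with $C>0$. It has $q=O(\ell^3)$, and $q=O(k+p)$ in the bounded case of Theorem 3.2.*

*Proof.* Compute each $A_j^Tu$ by doubling, addition and negation, in a variable $v_j\ne o$. Add the inequality $v_j\le v'+o$, where $v'$ is $\tau$, $o$ or $\bar\tau$ according to $c_j$. So far $q=O(\ell)$, and the symmetric integer matrix of $Q$ has entries of $O(\ell)$ bits.

For any variable $v=v(u)$ and integer $n\ge0$, we can add exactly $nv^2$ to $Q$ at cost $O(\log(n+2))$. Indeed, doubling $v$ adds $6v^2$, so a chain of $t$ doublings adds $2(4^t-1)v^2$. Take the largest $t\ge0$ with $2(4^t-1)\le n$. The remainder is less than $6\cdot4^t$, so it is a sum of at most $3t+5$ numbers from $\{1,4,\dots,4^t\}$. Add the corresponding taps. We call this *padding*.

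For each $i<j$ with $Q_{ij}\ne0$, create $v=u_i-\operatorname{sgn}(Q_{ij})u_j$. This adds $v^2$ and diagonal terms to $Q$. Padding by $(|Q_{ij}|-1)v^2$ then cancels $Q_{ij}$ and changes no other off-diagonal entry. Finally, pad the $u_i$ until all diagonal entries have the same even value $2C$. These steps cost $O(k^2\ell)=O(\ell^3)$.

In the bounded case, the initial circuit has size $O(k+p)$. Its matrix $Q$ has bounded entries and boundedly many nonzeros per row, so the corrections cost $O(k)$. ∎

### A.2 Placing the data

Call the vertical lines with abscissas $-1,0,1$ *columns* $1,2,3$. A point of height $t$ has *position* $t/2$ on columns 1 and 3, and position $-t$ on column 2. Three points, one per column, are collinear exactly when their positions sum to zero. The words "above" and "below" always refer to height.

A *site* is a closed interval in a column. Its endpoints will be data points, and its interior will contain none. The *site at $\pi$* is the interval of positions $[\pi-1,\pi+1]$. A *link* is a triple of sites, one per column, met by a common line. Every $\pi$ will be a multiple of 10, so three such sites form a link exactly when their centers sum to zero.

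**Main sites.** A main site is either a *signal* site, which carries a value, or a *ground* site. Give each variable $v$ a parameter $\eta_v$ and a *home* site at $\eta_v$ on column 1. The home of $o$ is a ground site. Every other home is a signal site carrying $v$.

Next add the following groups of sites. Each group has its own parameter $\zeta$.

| Group | Column 2 | Column 3 |
|---|---|---|
| Relation $v=v'+v''$ or $v\le v'+v''$ | signal at $\zeta$ carrying $-v'$; ground at $\zeta+\eta_v-\eta_{v''}$ | signal at $-\zeta-\eta_v$ carrying $-v''$; ground at $-\zeta-\eta_{v'}$ |
| Tap of $v$ | signal at $\zeta$ carrying $-v$ | ground at $-\zeta-\eta_v$ |
| One base group | ground at $\zeta$ | ground at $-\zeta-\eta_o$ |

The positions within a column are distinct linear forms in the parameters. Consider their differences, and all sums of three positions from different columns that are not identically zero. These are $O(q^3)$ nonzero forms.

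Choose the parameters one at a time among the multiples of 1000, with $\eta_{\bar\tau}<0$ and all others positive, so that none of these forms vanishes. Each form excludes at most one value of its last parameter. Parameters of magnitude $O(q^3)$ therefore suffice.

Put $(d_1,d_2,d_3)=(10,30,90)$. For each signal site at $\pi$ on column $i$, add ground sites at $\pi\pm d_i$, called its *flanks*. There is one exception: the home of $\bar\tau$ gets only its upper flank. Let $Z_i$ be the set of main sites on column $i$, including flanks. Choose a multiple $D$ of 1000 such that all main sites lie within the positions $[-D+1000,D-1000]$.

**Auxiliary sites.** These will tie together the ground sites in each $Z_i$. Put

$$(H_1,H_1',H_2,H_2',H_3,H_3')=(-10,-10^2,-10^3,10^4,10^5,10^6)\,D.$$

For $i=1,2,3$, with column indices modulo 3, add the following sets.

| Set | Column | Sites |
|---|---|---|
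| $G_i$ | $i+1$ | a *partner* at $H_i-\pi$ for each ground site of $Z_i$ at $\pi$ |
| $F_i$ | $i+2$ | one site at $-H_i$ |
| $F_i'$ | $i+2$ | one site at $H_i'$ |
| $W_i$ | $i$ | one wide site, with positions $-H_i-H_i'+[-D,D]$ |

We call $Z_i,G_i,F_i,F_i',W_i$ *zones*. They lie within distance $D$ of the respective centers $0,H_i,-H_i,H_i',-H_i-H_i'$, and different zones in a column do not interleave. On column 1, all auxiliary zones lie above $Z_1$. The lowest site of that column is therefore the home of $\bar\tau$, and its highest site is auxiliary.

**Lemma A.2.** *The links are exactly the following.*

1. *For each relation, the home of its left variable and its two signal sites.*
2. *For each signal site of a group, carrying $-v$, a copy link consisting of that site, the home of $v$, and a ground site of the group.*
3. *The base link, consisting of the home of $o$ and the base group.*
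4. *For each ground site $g\in Z_i$ with partner $g'$, the triples $(g,g',F_i)$ and $(W_i,g',F_i')$.*

*Each link is met by a line through the interiors of its sites.*

*Proof.* The centers of three zones in different columns sum to a multiple of $10D$. A link requires this sum to be zero. As a combination of the $H_i$ and $H_i'$, the sum has coefficients of magnitude at most 2, so it vanishes only if it vanishes formally. The possible zone triples are thus $(Z_1,Z_2,Z_3)$, $(Z_i,G_i,F_i)$ and $(W_i,G_i,F_i')$. The last two give exactly the links of type 4.

A link of main sites contains no flank, since no nontrivial combination of $10,30,90$ with coefficients in $\{-1,0,1\}$ is a multiple of 1000. Its positions must then sum to zero identically in the parameters. In particular, its sites on columns 2 and 3 belong to the same group.

The four pairs in a relation group have sums

$$-\eta_v,\qquad-\eta_{v'},\qquad-\eta_{v''},\qquad\eta_v-\eta_{v'}-\eta_{v''}.$$

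The first three give the listed links. No home completes the fourth, because $v\notin\{v',v''\}$. Each other group gives its one listed link.

For the last assertion, take the line through the centers of the narrow sites. ∎

**Data points.** Define a set $X_D$ as follows.

- On column $i$, take all positions $1000j+\epsilon d_i\pm1$ with $j\in\mathbb Z$, $|1000j|<D$ and $\epsilon\in\{-1,0,1\}$.
- Add their images under $\pi\mapsto H_i-\pi$ on column $i+1$.
- Add the endpoints of all $F_i$, $F_i'$ and $W_i$.

The set $X_D$ has $O(D)$ points and depends only on $D$. Let the *core* be any subset of $X_D$ containing the endpoints of all sites. No core point is interior to a site. Exactly two core points, the facing endpoints, lie between a signal site and each of its flanks.

Core points have heights of magnitude at most $D'=10^7D$. Put $Y=10(D'+3K)$. On each column, define *guards* as the height intervals $[Y+3j-1,Y+3j+1]$ for $j=1,\dots,K-1$. Guards do not count as sites. The data set $X$ consists of the core and the $6(K-1)$ endpoints of the guards.

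### A.3 Selecting the features

For a link $e$, define $h_e\in\{-1,1\}^N$ on each column as follows. It starts at $-1$ at the bottom, switches at the site of $e$, and then switches at every guard.

For a site or guard $s$, let $\Delta_s\in\mathbb R^N$ equal $\frac12$ at its upper endpoint, $-\frac12$ at its lower endpoint, and zero elsewhere. Set

$$\lambda=\sum_{\text{sites }s}\Delta_s+2\sum_{j=1}^{K-1}(-1)^j\sum_{j\text{th guards }s}\Delta_s,\qquad \kappa=3(2K-1).$$

**Lemma A.3.** *Every $h_e$ is a feature and satisfies $\lambda^Th_e=\kappa$. Every other feature satisfies $\lambda^Th\le\kappa-1$.*

*Proof.* Take a line through the interiors of the sites of $e$, followed by the horizontal lines through the centers of the guards. Let $\chi_j$ be $1$ below the $j$th line and $-1$ above it. Then $h_e=-\prod_{j=1}^K\chi_j$.

A data point above one of these lines is above all earlier ones. If a run $I$ of consecutive indices is divided into consecutive blocks $I_1,\dots,I_m$, telescoping therefore gives, on $X$,

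$$\prod_{j\in I}\chi_j=1+\sum_{a=1}^m(-1)^{|I_1|+\dots+|I_{a-1}|}\Big(\prod_{j\in I_a}\chi_j-1\Big).$$

So one neuron computes the product for a run from the products for its blocks. A tree unit does this at every internal node. A rectangular unit does it once, with singleton blocks, and copies the result through its remaining layers. Hence $h_e\in\mathcal D$. The identity $\lambda^Th_e=\kappa$ is immediate.

Now let $h$ be any feature. Each of its $K$ first-layer neurons changes sign at most once along a column. At most $K$ sites and guards in a column can therefore have $\Delta_s^Th\ne0$. The column contributes an integer of at most $2(K-1)+1$ to $\lambda^Th$.

Suppose equality holds in all three columns. In each column, $h$ then switches upward at one site and in the prescribed direction at every guard. Each first-layer neuron changes sign at one of these $K$ places, so there are no other switches.

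The line of such a neuron meets the columns at heights satisfying $t_1-2t_2+t_3=0$. Each height is within $D'+3K$ of $0$ or $Y$, according to whether it lies in a site or a guard. No nonempty proper subset of the coefficients $1,-2,1$ sums to zero, and $Y>4(D'+3K)$. The line thus meets either three sites or three guards. It follows that the three sites at which $h$ switches form a link $e$, and $h=h_e$. ∎

### A.4 Potentials

A *potential* is a real vector $P$ indexed by sites. Let $T$ be the site–link incidence matrix, so that $T_e^TP$ is the sum of $P$ over the link $e$. Let $e_j$ be the type 1 link of the $j$th inequality, and let $E$ be the set of all other links. We use three kinds of potential.

- The potential $\Phi u+\tau\Theta$ equals the carried value on each signal site and zero elsewhere. This defines a matrix $\Phi$ and a vector $\Theta$.
- The space $\mathcal G$ consists of the potentials that are constant on every zone and have the same sum over every link. This sum is their *level*.
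- The potential $\mathbf 1_1$ is the indicator of column 1. It belongs to $\mathcal G$ and has level 1.

By construction,

$$T_e^T(\Phi u+\tau\Theta)=0\quad(e\in E),\qquad T_{e_j}^T(\Phi u+\tau\Theta)=A_j^Tu-c_j\tau. \tag{5}$$

**Lemma A.4.** *If $T_e^TP=0$ for all $e\in E$, then $P=\Phi u+\tau\Theta+\Gamma$ for some $u$, $\tau$ and some $\Gamma\in\mathcal G$ of level zero.*

*Proof.* The links through $W_i$ force $P$ to be constant on $G_i$. The links through $F_i$ then force a common value $\gamma_i$ on the ground sites of $Z_i$. The base link gives $\gamma_1+\gamma_2+\gamma_3=0$.

Let $\Gamma$ equal $\gamma_i$ on $Z_i$ and agree with $P$ on auxiliary sites. It belongs to $\mathcal G$ and has level zero. The difference $P-\Gamma$ is supported on signal sites. The copy links determine it from its values at the homes, and the type 1 links in $E$ say that these values obey the equations of the circuit. ∎

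We next turn potentials into residuals. For a site $s$, let $J_s$ be the vector on the core that equals $1$ above $s$, $-1$ below $s$, and zero on the other columns. These vectors form a matrix $J$. Splitting coordinates into core and guard points gives

$$h_e=(JT_e,\ \omega),$$

where $\omega\in\{-1,1\}^{6(K-1)}$ does not depend on $e$.

List the sites of a column from bottom to top as $s_1,\dots,s_m$. Write $P_1,\dots,P_m$ for the values of $P$, and put $P_{m+1}=-P_1$. For $a<m$, let $\nu_a$ count the core points between $s_a$ and $s_{a+1}$. Let $\nu_m$ count those above $s_m$ or below $s_1$.

Define a vector $\nabla P$ on the core, column by column. It equals $(P_a-P_{a+1})/\nu_a$ between $s_a$ and $s_{a+1}$. It equals $(P_m+P_1)/\nu_m$ above $s_m$, and the negative of this below $s_1$. Telescoping gives

$$J_{s_a}^T\nabla P=(P_a-P_m)+(P_m+P_1)-(P_1-P_a)=2P_a. \tag{6}$$

Thus $J$ and $\nabla$ are injective. Both take values among the vectors that, in each column, are constant between consecutive sites and take opposite constant values at the two ends. This space has one dimension per site, so $J$ and $\nabla$ have the same range.

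Define an inner product on potentials by

$$\langle P,P'\rangle=(\nabla P)^T\nabla P'=\sum_{\text{columns}}\ \sum_{a=1}^m\frac{(P_a-P_{a+1})(P_a'-P_{a+1}')}{\nu_a}. \tag{7}$$

**Lemma A.5.** *Put $\Theta'=\Theta+\frac12\mathbf 1_1$. The range of $\Phi$, the vector $\Theta'$ and the space $\mathcal G$ are mutually orthogonal. Moreover, $\langle\Phi u,\Phi u'\rangle=2C\,u^Tu'$.*

*Proof.* A signal site other than the home of $\bar\tau$ occurs in two terms of (7). Each term pairs it with a flank in the same zone and has $\nu_a=2$. Hence $\langle\Phi u,\Phi u\rangle=Q(u)=2C\|u\|_2^2$, and $\Phi u$ is orthogonal to $\mathcal G$. It is also orthogonal to $\Theta$, since their supports are disjoint and no two signal sites occur in the same term.

For $\Gamma\in\mathcal G$, only the last term of column 1 contributes to $\langle\Theta,\Gamma\rangle$ or to $\langle\mathbf 1_1,\Gamma\rangle$. In that column $\Theta_1=-1$ and $\Theta_m=0$. Therefore

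$$\langle\Theta,\Gamma\rangle=-\frac{\Gamma_1+\Gamma_m}{\nu_m},\qquad\langle\mathbf 1_1,\Gamma\rangle=\frac{2(\Gamma_1+\Gamma_m)}{\nu_m},$$

and $\langle\Theta',\Gamma\rangle=0$. ∎

### A.5 The embedding

*Proof of Theorem 3.2.* We construct a solution of (3) from a solution of (4), and then identify all other optimal networks.

**The given program.** A vector $w\ge0$ solves (4) exactly when $u=b-Aw$ satisfies

$$A_j^Tu\le\mu c_j\ \text{ for all }j,\qquad\text{with equality if }w_j>0. \tag{8}$$

These are the optimality conditions for projecting $b$ onto the nonempty polyhedron $\mu\{v:A^Tv\le c\}$. So solutions exist, and $u=u(\mu)$ is unique and continuous. The number $c^Tw=u^T(b-u)/\mu$ is also unique and continuous. It is nonincreasing in $\mu$, as one sees by adding the optimality inequalities for two values of $\mu$.

By Carathéodory's theorem, some solution uses linearly independent columns of $A$. Cramer's rule bounds such solutions uniformly on $[\mu_0,\mu_1]$. Enlarge $B$ so that every $\mu$ in this interval has a solution with $\|w\|_1\le B$.

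**The potential.** Let $\Gamma^*$ be the element of $\mathcal G$ of level 1 with least norm. It is orthogonal to all elements of level zero. Put

$$\delta=\langle\Gamma^*,\Gamma^*\rangle=\langle\Gamma^*,\mathbf 1_1\rangle>0,\qquad\alpha=\langle\Theta',\Theta'\rangle.$$

Given $\mu$ and a solution $w$ with $\|w\|_1\le B$, define

$$\xi=\frac2\delta\big(\alpha\mu-2C\,c^Tw\big),\qquad P=\Phi u+\mu\Theta'+\xi\Gamma^*.$$

The number $\xi$ is a continuous, nondecreasing function of $\mu$.

**The output weights.** We claim that there are real numbers $z'_e$, indexed by links, such that $z'_{e_j}=Cw_j$ and

$$2P'^TTz'=\langle\Phi b-P,P'\rangle\quad\text{for every potential }P'. \tag{9}$$

The coordinates indexed by $E$ are unconstrained. It therefore suffices to check

$$2C\sum_jw_j\,T_{e_j}^TP'=\langle\Phi b-P,P'\rangle$$

for those $P'$ that have zero sum on every link in $E$. By Lemma A.4 there are three cases, which we evaluate using (5) and Lemma A.5.

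- For $P'=\Phi u'$, both sides equal $2C(Aw)^Tu'$.
- For $P'\in\mathcal G$ of level zero, both sides vanish.
- For $P'=\Theta=\Theta'-\frac12\mathbf 1_1$, the two sides are $-2C\,c^Tw$ and $-\alpha\mu+\frac12\delta\xi$. They agree by the definition of $\xi$.

This proves the claim. Using a fixed linear right inverse, we may take $z'$ to be linear in $(b,\mu,w)$.

Since $J$ and $\nabla$ have the same range, (6) and (9) imply the first identity below. Taking $P'=\mathbf 1_1$ in (9) gives the second:

$$JTz'=\nabla(\Phi b-P),\qquad\sum_ez'_e=-\tfrac12\delta\xi. \tag{10}$$

**The labels.** Put $\rho=(\nabla P,\ \frac12\delta\xi\,\omega)$. Both $z'$ and $\rho$ are bounded as $\mu$ and $w$ vary. Choose constants $R\ge\sup\|z'\|_\infty$ and $M>2\sup\|\rho\|_1$, and set

$$y=M\lambda+R\sum_{e\in E}h_e+(\nabla\Phi b,\ 0).$$

These labels do not depend on $\mu$ or $w$. Distinct links give distinct features. Put weight $R+z'_e$ on $h_e$ for $e\in E$, weight $Cw_j$ on $h_j:=h_{e_j}$, and zero on every other feature. Call this vector $z$. It is nonnegative, and by (10) its residual is $r=M\lambda+\rho$.

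Define

$$\beta(\mu)=\kappa M+\mu+\big(2+3(K-1)\delta\big)\xi. \tag{11}$$

This function is continuous and strictly increasing. By (6), every link satisfies $r^Th_e=\kappa M+2T_e^TP+3(K-1)\delta\xi$. Equation (5) now gives

$$r^Th_e=\beta(\mu)\quad(e\in E),\qquad r^Th_j=\beta(\mu)+2(A_j^Tu-\mu c_j). \tag{12}$$

For every other feature, Lemma A.3 and the first identity in (12) give

$$r^Th\le(\kappa-1)M+\|\rho\|_1<\kappa M-\|\rho\|_1\le\beta(\mu). \tag{13}$$

The last inequality also shows that $\beta(\mu)>0$. Together, (8), (12) and (13) verify (3). Hence $z$ is optimal.

**All other optimal networks.** Let $\tilde z$ be any solution at $\beta(\mu)$. It has the same residual, so by (13) it is supported on the features $h_e$. Equality of the fits and injectivity of $J$ give $T\tilde z=Tz$.

Multiply by $\Phi^T$ and use (5). The vector $\tilde w_j=\tilde z_{h_j}/C$ then satisfies $A\tilde w=Aw$. If $\tilde w_j>0$, then (3) and (12) give $A_j^Tu=\mu c_j$. So $\tilde w$ satisfies (8), which proves part 1.

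On the core, the fit is a fixed vector plus $\nabla(\Phi b-P)$. At the upper endpoint of the home of $u_i$, the second term equals $\frac12(b_i-u_i)=\frac12(Aw)_i$. This proves part 2.

**Size.** Choose $D=O(\ell^9)$ large enough for every matrix of size at most $\ell$, and take all of $X_D$ as the core. This gives the fixed data set. Taking only the endpoints of the sites instead gives $O(q+K)$ points, and Lemma A.1 bounds $q$.

For rational input, Cramer's rule gives a bound $B$ of polynomial bit length. The remaining quantities come from rational linear systems of polynomial size and bounds on the resulting linear maps. The construction therefore takes polynomial time. ∎

*Proof of Theorem 3.1.* Apply Theorem 3.2 to the matrix $[A,-A]$, with size bound $2\ell$ and $c=\mathbf 1$. For $\mu>0$, the solutions of (4) are the pairs of positive and negative parts of solutions of (1). Comparison with $w=0$ shows that their $\ell_1$ norms are at most $\|b\|_2^2/(2\mu_0)$. Choose $B$ larger than this. ∎

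## B Proofs of results in Section 4

### B.1 Computing along a solution path

Consider a recursion $\phi_i=g_i(\phi_0,\dots,\phi_{i-1})$ for $i=1,\dots,n$, with input $\phi_0\in[0,1]$. Assume that each $g_i$ is a maximum of two rational affine functions, maps $[0,1]^i$ into $[0,1]$, and is 2-Lipschitz in the maximum norm. Define the polytope

$$\Pi=\{\phi\in[0,1]^{n+1}:\ \phi_i\ge g_i(\phi_0,\dots,\phi_{i-1})\text{ for }i\ge1\}.$$

Introduce coordinates $u=(t_0,\dots,t_n,\theta_0,\dots,\theta_n)$ by

$$t_0=\mu(1+\phi_0),\qquad t_i=4^{-i}\mu\phi_i\quad(i\ge1),\qquad\theta_i=4^{-i}\mu.$$

The image of $\Pi$ is described by $\theta_0=\mu$, by $4\theta_i=\theta_{i-1}$, and by the inequalities of $\Pi$ multiplied by $\mu$. The latter are homogeneous in $u$. Write each equation as two inequalities and clear denominators. The description then has the form $A^Tu\le\mu c$, with $A$ integral and $c\in\{-1,0,1\}^p$.

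Let $b$ have entry $3$ at $t_0$, entry $-4^{-i}$ at $t_i$ for $i\ge1$, and zero elsewhere. As noted after (8), the residual $u(\mu)$ of (4) is the projection of $b$ onto this image. Let $\phi(\mu)$ be the corresponding point of $\Pi$.

**Lemma B.1.** *For $\mu\in[1,4]$, the point $\phi(\mu)$ obeys the recursion. Its input $\phi_0(\mu)$ is continuous, with $\phi_0(1)=1$ and $\phi_0(4)=0$.*

*Proof.* The point $\phi(\mu)$ minimizes

$$\Psi(\phi)=\tfrac12\big(\mu(1+\phi_0)-3\big)^2+\tfrac12\sum_{i=1}^n16^{-i}(\mu\phi_i+1)^2$$

over $\Pi$. On the unit cube, $\mu16^{-i}\le\partial_i\Psi\le5\mu16^{-i}$ for $i\ge1$.

Suppose the recursion holds at all indices after $i$. Change $\phi_i$ by $\pm\varepsilon$ within $[0,1]$, and recompute the later coordinates. Then $\phi_{i+j}$ changes by at most $2^j\varepsilon$. The later terms of $\Psi$ change in total by at most

$$5\mu16^{-i}\varepsilon\sum_{j\ge1}8^{-j}=\tfrac57\mu16^{-i}\varepsilon. \tag{14}$$

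If the recursion fails somewhere, take the last such index $i$. Lowering $\phi_i$ by a small $\varepsilon$ and recomputing stays in $\Pi$. The $i$th term decreases by at least $\mu16^{-i}\varepsilon$, so (14) contradicts minimality.

At $\mu=1$ we have $\partial_0\Psi\le-\mu$, and at $\mu=4$ we have $\partial_0\Psi\ge\mu$. Applying (14) with $i=0$ gives the stated endpoint values. Continuity follows from that of $u(\mu)$. ∎

*Proof of Theorem 4.1.* Take $g_i=|2\phi_{i-1}-1|$. The inequalities of $\Pi$ become

$$\theta_0\le t_0\le2\theta_0,\qquad0\le t_i\le\theta_i\quad(i\ge1),$$

$$4t_1\ge|2t_0-3\theta_0|,\qquad4t_i\ge|2t_{i-1}-\theta_{i-1}|\quad(i\ge2).$$

The matrix has bounded entries and boundedly many nonzeros per row and column. Apply Theorem 3.2 on $[1,4]$, using $O(n+K)$ points. Since $Aw=b-u$, one prediction of the network equals a constant minus $t_n(\mu)/2$.

At the inputs $\phi_0=j2^{-n}$, for $j=0,\dots,2^n$, the output $\phi_n$ alternates between 1 and 0. By Lemma B.1, the first times at which $\phi_0(\mu)$ reaches these inputs occur in order of decreasing $j$. At these times $t_n(\mu)$ alternates between positive values and zero. Since $\beta(\mu)$ is increasing, the prediction makes at least $2^n$ alternating rises and falls, which require at least $2^n$ pieces.

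For the upper bound, a two-layer planar dictionary has $O(N^2)$ features. A tight set consists of all features in the affine hull of any maximal linearly independent subset of it. Such a subset has at most $N$ elements, so there are at most $2^{O(N\log N)}$ tight sets. ∎

*Proof of Corollary 4.2.* Take a 3-SAT formula with variables indexed by $0,\dots,n-1$. Begin the recursion with $\phi_i=|2\phi_{i-1}-1|$ for $1\le i<n$. Give the two literals of variable $i$ the values $\phi_i$ and $1-\phi_i$. Further steps compute the maximum literal value of each clause, then

$$V=\max_{\text{clauses}}(1-\text{clause value}),$$

and finally the output $\max\{0,\ V-\frac12+2^{-n-1}\}$. All these steps can be written with functions $g_i$ of the required form.

If the output is zero, every clause has a literal of value above $\frac12$. Setting variable $i$ to true when $\phi_i>\frac12$ then satisfies the formula.

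Conversely, take a satisfying assignment. Put $a_n=\frac12$ and $a_{i-1}=(1\pm a_i)/2$, choosing the plus sign when variable $i-1$ is true. Backward induction gives $\min\{a_i,1-a_i\}\ge2^{i-n-1}$. Hence $|a_{i-1}-\frac12|=a_i/2\ge2^{-n-1}$. The input $\phi_0=a_0$ gives $\phi_i=a_i$ for $i<n$, and the output is zero.

Apply Theorem 3.2 on $[1,4]$. By Lemma B.1, the formula is satisfiable exactly when the output coordinate of $u(\mu)$ vanishes for some $\mu$. By part 2 of the theorem, this occurs exactly when a specified prediction takes a known rational value for some $\beta\in[\beta(1),\beta(4)]$. Lemma B.1 gives $u(1)$ and $u(4)$ explicitly, so (11) gives these endpoints in polynomial time. ∎

### B.2 Data on two lines

*Proof of Theorem 4.3.* Make the lines vertical. On a line with $n$ points, let $S_i$ be $-1$ on the lowest $i$ points and $1$ on the others, for $0\le i\le n$. Use primes for the second line, which may be empty. An affine function has the same vertical slope on both lines, and its two intercepts are arbitrary. The features are therefore exactly the vectors $\pm(S_i,S_j')$.

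Restricting vectors to the first line, put $\Lambda_i=r^TS_i$, $U=\max_i\Lambda_i$ and $V=\min_i\Lambda_i$. The inequalities in (3) become

$$U+U'\le\beta,\qquad V+V'\ge-\beta. \tag{15}$$

The tight set is determined by which inequalities in (15) are tight and by the indices attaining the four extrema. We show that each line allows only $O(N^9)$ choices of these indices.

Put $Y_i=y^TS_i$ and $a_i=f^TS_i=Y_i-\Lambda_i$, so that $f_i=(a_{i-1}-a_i)/2$. The optimal residual minimizes $\|f\|_2^2$ subject to (15). Hence $a$ is the unique minimizer of $\sum_i(a_i-a_{i-1})^2$ among sequences with the same endpoints and

$$Y_i-U\le a_i\le Y_i-V.$$

This is a taut string problem. A feasible sequence is optimal exactly when its second difference is positive only at upper bounds and negative only at lower bounds. Its graph is thus a polygonal line with vertices among the marked points

$$(0,Y_0-\Lambda_0),\qquad(n,Y_n+\Lambda_0),\qquad(i,Y_i-U),\qquad(i,Y_i-V).$$

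The orientation of three marked points is the sign of an affine function of $(U,V,\Lambda_0)$. These orientations determine whether a polygonal line through given marked points is feasible, whether it satisfies the turning conditions, and which bounds it touches. By uniqueness, they determine the indices attaining $U$ and $V$.

There are $O(N^3)$ such affine functions on $\mathbb R^3$, so they have $O(N^9)$ sign vectors, including those with zeros. The two lines together allow $O(N^{18})$ tight sets, and hence $O(N^{18})$ pieces. ∎
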